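# A SHARP LIMIT ON THE LOOP GAIN OF LATCHED BUCK CONVERTERS THAT RESIST PERIOD DOUBLING UNDER SMALL PERIODIC DISTURBANCES

Claude

*Autonomous unpublished manuscript*

***Abstract*— Harmonic balance is used to find how much feedback a buck converter can have without period doubling. The converter is in continuous conduction, with a latched trailing-edge modulator and a fixed or feedforward ramp. Its linear part has any order and is stable apart from integrators. A locally stable period-one mode is called immune if periodic disturbances of arbitrarily small amplitude cannot create nearby solutions of twice their period. At the maximum duty cycle the disturbance is line ripple alone; at lower duty cycles it may also steepen the ramp. The sampled loop gain of every immune mode is shown to contain at most one integrator, with gain-bandwidth product at most $f_s/\pi$, where $f_s$ is the switching frequency. The constant is sharp. Also, a return difference of at least $M$ over a bandwidth $f_b$ requires $Mf_b<ef_s/2$, which is sharp within a factor $e$. Local stability under a constant source, even at all duty cycles, puts no limit on $M$ in a band ending below $f_s/2$.**

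## I. INTRODUCTION

Fang and Abed (2012) obtained an exact harmonic balance condition for period doubling in the buck converter. They used it to design a feedforward ramp that removes the bifurcation at every duty cycle. Closed forms of the condition are known for the common compensators (Fang, 2012), and sufficient conditions for global stability are also available (Churilov, 2006). These results test a given loop. They do not say how good the best possible loop can be.

For simple loops, the number $f_s/\pi$ appears. The usual slope compensation rule of current mode control restricts an integrator loop to this unity-gain frequency. Fang (2012, Section VIII) found that the same restriction prevents period doubling for an integrator with one further pole. A high-order compensator might be expected to do much better. Under a constant source it can, as Section IV.C shows.

In this paper it is shown that $f_s/\pi$ becomes a limit for *all* linear loops that are stable apart from integrators, once period doubling must also be absent under small periodic disturbances. A latched modulator and a locally stable period-one mode are assumed. At the maximum duty cycle, only smooth ripple on the source voltage is used. At other duty cycles, a small nondecreasing signal may also be added to the ramp in each cycle. The limit applies to the low-frequency integrator asymptote of the sampled loop gain. It comes from an integral inequality that extends that of Bode (1945), and that also bounds the feedback available over any band.

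Duvall and Sontag (2023) showed that a globally stable system need not follow a periodic input. The closest tools to those used here are the following.

- The circle criterion (Tsypkin, 1962) is sufficient for stability under time-varying gain. It would give the limit $f_s/\pi$, but it is not necessary for immunity (Example 2).
- Determinant signs detect period doubling at a border collision (di Bernardo *et al.*, 1999), and a change of degree gives bifurcating solutions (Krasnosel'skii, 1964).
- Rump (2001) used circulant matrices to study the conservatism of the circle criterion.
- The passage from polynomials with nonnegative coefficients to an inequality for logarithmic potentials is as in Bergweiler and Eremenko (2015).

Section II gives the model. Section III derives a determinant test for period doubling under disturbances. Section IV proves the limits and their sharpness. Section V treats the design of Fang and Abed, and Section VI concludes.

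## II. DYNAMIC MODEL

### A. Converter and Modulator

Time is measured in switching periods, so that $T=1/f_s=1$. The symbols $T$ and $f_s$ are restored in the main results.

Let $u(t)\in\{0,1\}$ be the switch state, $v_s(t)$ the source voltage and $V_r$ a constant reference. As in the unified model of Fang and Abed, the power stage, current sensor and error amplifier form one linear system:

$$\dot x=Ax+Bw,\qquad y=Cx,\qquad w=v_su-V_r. \tag{1}$$

The realization is minimal. Its transfer function $G(s)$ is nonzero, and each pole lies in the open left half-plane or at the origin. Its impulse response is $g(t)=Ce^{At}B$.

At time $t=n+\tau$ of cycle $n$, the ramp and the comparator input are

$$h(t)=h_0(\tau)+h_1(\tau)v_s(t),\qquad Y(t)=y(t)+h(t),$$

where $h_0,h_1\in C^1[0,1]$. The term $h_1$ represents feedforward. The switch is on from $n$ to $t_n=n+d_n$ and off for the rest of the cycle. Here $d_n$ is the first $\tau\in[0,D_{\max}]$ at which $Y\ge0$, and $d_n=D_{\max}$ if there is none. The case $D_{\max}=1$ is a modulator without a duty cycle clamp.

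### B. Nominal Mode and Loop Gain

The nominal mode is a period-one solution with $v_s\equiv V_s>0$ and duty cycle $D\in(0,D_{\max}]$. It is assumed that

$$Y<0\ \text{ on }[0,D),\qquad Y(D^-)=0,\qquad \sigma:=\dot Y(D^-)>0.$$

A small change in $d_m$ applies an impulse at $t_m$, which changes the later switching instants. The resulting sampled loop gain, in the delay variable $z=e^{-sT}$, is

$$L(z)=\frac{V_s}{\sigma}\sum_{k\ge1}g(k)z^k. \tag{2}$$

This function is real rational and vanishes at $0$. Its only possible pole in $|z|\le1$ is $z=1$. The nominal mode is assumed locally stable, so that

$$1+L(z)\ne0\qquad\text{for }|z|\le1. \tag{3}$$

In particular, $1+L>0$ on $[-1,1)$.

### C. Periodic Disturbances

An *$N$-periodic disturbance* is defined as follows.

- If $D=D_{\max}$, it is an $N$-periodic $C^1$ line ripple $v=v_s-V_s$.
- If $D<D_{\max}$, it is such a ripple together with an *added ramp*. This is a sequence of continuous nondecreasing functions $\rho_n=\rho_{n+N}$ on $[0,1]$, with $\rho_n(\tau)$ added to the comparator input in cycle $n$.

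Its size is $\|v\|_{C^1}+\max_n\|\rho_n\|_\infty$. An added ramp can only increase the slope compensation. Its amplitude will be small, but its slope need not be.

**Definition.** The nominal mode is *vulnerable* if, for some $N$, there is a sequence of $N$-periodic disturbances with sizes tending to zero and with the following property. Each admits a $2N$-periodic solution whose sequence $(d_n)$ is not $N$-periodic, and $\max_n|d_n-D|\to0$ along the sequence. Otherwise the mode is *immune*.

## III. DETERMINATION OF PERIOD DOUBLING UNDER DISTURBANCES

### A. Harmonic Balance of a Period-$2N$ Mode

Let $w$ have period $P=2N$ and mean $\bar w$. Balancing the nonzero harmonics in (1) gives

$$y(t)=y_0+\int_0^Pg_P(t-t')w(t')\,dt',\qquad g_P(t)=\frac1P\sum_{k\ne0}G\Big(\frac{j2\pi k}{P}\Big)e^{j2\pi kt/P}.$$

Balancing the means gives

$$\alpha_0y_0=\alpha_1\bar w, \tag{4}$$

where $(\alpha_0,\alpha_1)=(1,G(0))$ if $G(0)$ is finite, and $(0,1)$ otherwise. Conversely, every pair $(w,y_0)$ satisfying (4) comes from a periodic solution of (1).

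By partial fractions, $g_P$ agrees on $(0,P)$ with an entire function. Since $g_P$ has zero mean, the value $Y_n=Y(t_n^-)$, which excludes the added ramp, is

$$Y_n=h_0(d_n)+h_1(d_n)v_s(t_n)+y_0+\sum_{m=n-P+1}^{n}\int_m^{t_m}g_P(t_n-t')v_s(t')\,dt'. \tag{5}$$

This is $C^1$ in the duty cycles and affine in $(v,y_0)$. As $d_n\to D$ for all $n$ and $\|v\|_{C^1}\to0$,

$$\frac{\partial Y_n}{\partial d_m}\to\sigma\,1_{m=n}+V_s\,g_P\big((n-m)^-\big), \tag{6}$$

with indices taken modulo $P$.

The two kinds of disturbance can be treated together. If $D=D_{\max}$, let $\phi_n(a)=\max(a,0)$. If $D<D_{\max}$, extend $\rho_n$ by constants and let $\phi_n$ be the inverse of $\delta\mapsto\delta-\rho_n(D-\delta)/\sigma$. In both cases $\phi_n$ is nondecreasing and 1-Lipschitz. The switching conditions become

$$F_n:=a_n-\delta_n-Y_n/\sigma=0,\qquad \delta_n=\phi_n(a_n),\qquad d_n=D-\delta_n. \tag{7}$$

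In the first case, (7) says that either $d_n<D$ and $Y_n=0$, or $d_n=D$ and $Y_n\le0$. In the second case it says that $Y_n+\rho_n(d_n)=0$.

Thus every periodic solution with duty cycles near $D$ satisfies (4) and (7) for some $a$. Conversely, suppose these equations hold with a small disturbance, small $a$, and $y_0$ near its nominal value. On each on-interval, $Y$ is then $C^1$-close to the continuation of its nominal on-state waveform. Hence $Y+\rho_n$ is negative away from $\tau=D$ and strictly increasing near it. No earlier crossing occurs, so the equations give a true solution.

### B. Separation of the Subharmonic Part

For a $2N$-periodic sequence $X$, write $X_n^\pm=(X_n\pm X_{n+N})/2$ for $0\le n<N$. Put $p=a^+$ and $q=a^-$.

Define the $N\times N$ delay matrix $Z_\mu$ by

$$(Z_\mu X)_0=\mu X_{N-1},\qquad (Z_\mu X)_n=X_{n-1}\quad(1\le n<N),$$

and let $L_N=L(Z_{-1})$. This matrix is real and normal. Its eigenvalues are $L(\zeta)$ with $\zeta^N=-1$.

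On sequences with $X_{n+N}=-X_n$, the last term of (6) acts as $\sigma L_N$. To see this, apply impulses of weight $\zeta^{-m}$ to (1) at the integers $m$. The periodic response with zero mean has

$$x(n^-)=\zeta^{-n}(I-\zeta e^A)^{-1}\zeta e^AB,$$

and therefore $V_sy(n^-)=\sigma L(\zeta)\zeta^{-n}$.

If $\delta^-=0$, then $Y^-=0$, because $v$ has period $N$. Integrating (6) along the segment from $\delta^+$ to $\delta$ therefore gives

$$Y^-=-\sigma\big(I+L_N+o(1)\big)\delta^-.$$

Also $\delta^-=Kq$, where $K$ is diagonal with entries

$$k_n=\frac{\phi_n(p_n+q_n)-\phi_n(p_n-q_n)}{2q_n}\in[0,1].$$

If $q_n=0$, any value in $[0,1]$ may be used. It follows that

$$F^-=\big(I+L_NK+o(1)\big)q, \tag{8}$$

where the matrix $o(1)$ tends to zero with $\max_n|\delta_n|+\|v\|_{C^1}$.

### C. Determinant Test

Identify $K$ with its diagonal and define

$$\Delta_N(K)=\det(I+L_NK).$$

This polynomial is affine in each $k_n$. Its values on $[0,1]^N$ are therefore convex combinations of its values on $\{0,1\}^N$. Those values are the principal minors of $I+L_N$, the empty minor being $1$.

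**Theorem 1.** *Under the assumptions of Section II:*

*(a) If $\Delta_N(K)>0$ for all $N$ and all $K\in\{0,1\}^N$, the nominal mode is immune.*

*(b) If $\Delta_N(K)<0$ for some $N$ and some $K\in\{0,1\}^N$, it is vulnerable.*

*Proof.* (a) For fixed $N$, the matrices $I+L_NK$ with $K\in[0,1]^N$ have uniformly bounded inverses. By (8), $F^-=0$ forces $q=0$ when $\delta$ and $v$ are small. Then $(d_n)$ has period $N$.

(b) *Step 1: the ripple solves the $N$-periodic equations.* The $N+1$ equations (4) and $F^+=0$ are affine in $(v,y_0)$. At $a=\delta=0$, their linear part is, up to nonzero factors,

$$(v,\eta)\mapsto\left(\Big\{\eta+h_1(D)v(t_n)+\int_0^Ng_N(t_n-t)u(t)v(t)\,dt\Big\}_{n=0}^{N-1},\ \ \alpha_0\eta-\frac{\alpha_1}{N}\int_0^Nuv\,dt\right).$$

Here $u$ and $t_n=n+D$ are nominal, and $\eta$ is the change in $y_0$. This map is onto $\mathbb R^{N+1}$, even when $v$ is restricted to trigonometric polynomials.

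To prove this, let $(\xi_0,\dots,\xi_{N-1},\xi)$ annihilate its range. The resulting functional of $v$ is a measure, which must vanish. Its absolutely continuous part shows that

$$\psi(t)=\sum_n\xi_ng_N(t_n-t)-\alpha_1\xi/N$$

is zero on each interval $(n,t_n)$. Since $\psi$ is analytic on $(t_{n-1},t_n)$, it is zero almost everywhere. Its Fourier coefficients give $\alpha_1\xi=0$ and

$$G(j2\pi k/N)\sum_n\xi_ne^{j2\pi kn/N}=0\qquad(k\ne0).$$

As $G$ has finitely many zeros, all $\xi_n$ vanish. The coefficient of $\eta$ then gives $\alpha_0\xi=0$, so $\xi=0$.

Restrict $(v,\eta)$ to a subspace of dimension $N+1$ on which the map is bijective. For all small $(a,\delta)$, the equations (4) and $F^+=0$ have a unique solution in this subspace. It is continuous in $(a,\delta)$ and vanishes at the origin. Substitute it into $F^-$.

*Step 2: a change of degree.* Let $K$ satisfy $\Delta_N(K)<0$. Fix a small $\varepsilon>0$ and let $\vartheta\in[0,1]$.

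- If $D=D_{\max}$, take $p_n=\varepsilon\big(1-2\vartheta(1-k_n)\big)$.
- If $D<D_{\max}$, first move $K$ slightly into $(0,1]^N$, keeping $\Delta_N(K)<0$. Take $p=0$ and

$$\rho_n(\tau)=\vartheta\sigma(k_n^{-1}-1)\max\big(-\varepsilon,\min(\varepsilon,\tau-D)\big). \tag{9}$$

In either case, $F^-$ is now a continuous function of $(\vartheta,q)$. For small $q$, the diagonal matrix in (8) is $I$ at $\vartheta=0$ and $K$ at $\vartheta=1$. By (3),

$$\Delta_N(I)=\prod_{\zeta^N=-1}(1+L(\zeta))>0.$$

Hence, for small $\varepsilon$, the degree of $F^-$ on a sufficiently small ball about $q=0$ is $+1$ at $\vartheta=0$ and $-1$ at $\vartheta=1$. By homotopy invariance, $F^-$ vanishes on the boundary of that ball for some $\vartheta$.

This zero is a solution with $q\ne0$. It has $\delta^-\ne0$, since otherwise $F^-=q$. Letting $\varepsilon$ and the radius tend to zero proves vulnerability. ∎

The case $N=1$ recovers the known test. For a straight ramp of amplitude $V_m$, Poisson summation gives

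$$\sigma\Delta_1(1)=V_m-V_sH(D),$$

where $H$ is the function in Eqn. (16) of Fang and Abed (2012).

## IV. LIMITS ON FEEDBACK CONTROL

By Theorem 1, an immune mode satisfies

$$\Delta_N(K)\ge0\qquad\text{for all }N\text{ and all }K\in\{0,1\}^N. \tag{10}$$

The arguments of Sections IV.A and IV.B use only (10) and the properties of $L$ listed in Section II.B.

### A. Exclusion of Conditional Stability

Condition (10) concerns only multipliers at $-1$. The first task is to show that it also rules out instability through complex multipliers when the gain is reduced.

Three standard facts are used. For the first two, see Bochnak *et al.* (1998).

1. Projections of semialgebraic sets are semialgebraic, and a semialgebraic subset of a circle is a finite union of points and arcs.
2. The common real zeros of two coprime real polynomials in $N$ variables form a set of dimension at most $N-2$. Finitely many such sets cannot disconnect an open box.
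3. If $|z_1|=\dots=|z_l|=1$, the closure of $\{(z_1^J,\dots,z_l^J):J\ge J_0\}$ is a group that does not depend on $J_0$.

**Lemma 1.** *If (10) holds, then $1+kL(z)\ne0$ for $|z|<1$ and $0\le k\le1$.*

*Proof.* Assume $L\not\equiv0$. If $L(z)=\tilde L(z^m)$, then $\tilde L_N$ is a principal submatrix of $L_{mN}$, and $\tilde L$ inherits all the hypotheses. It may therefore be assumed that $L$ is not a function of $z^m$ for any $m\ge2$.

Take a minimal realization $L(z)=zc(I-zE)^{-1}b$. For $K\in\mathbb R^N$, put

$$W(K)=(E-k_{N-1}bc)\cdots(E-k_0bc),\qquad \chi(\mu,K)=\det\big(I-\mu W(K)\big).$$

The polynomial $\chi$ is affine in each $k_n$ and invariant under cyclic shifts of $K$. Evaluating $\det\big(I-Z_\mu\otimes E+(Z_\mu K)\otimes bc\big)$ in two ways gives

$$\chi(\mu,K)=\det(I-\mu E^N)\,\det\big(I+L(Z_\mu)K\big), \tag{11}$$

whenever the first factor is nonzero.

*Step 1: only finitely many angles occur.* By (10) and $\Delta_N(0)=1$, the polynomial $\Delta_N$ is strictly positive on $(0,1)^N$. Also $\det(I+E^N)>0$. Applying (11) with $\mu=-1$ to $i$ repetitions of $K$ gives

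$$\det\big(I+W(K)^i\big)>0\qquad\big(i\ge1,\ K\in(0,1)^N\big).$$

Consider the semialgebraic set

$$S_N=\{\mu:\ |\mu|=1,\ \chi(\mu,K)=0\text{ for some }K\in(0,1)^N\}.$$

It contains no root of $-1$. Such roots are dense in the circle, so $S_N$ is finite by Fact 1.

*Step 2: a loss of stability forces real minors.* Suppose the lemma is false. Let $k_*$ be the supremum of the $k\in(0,1)$ for which $E-kbc$ has spectral radius above one. By (3), $k_*<1$.

Let $z_1,\dots,z_l$ be the zeros of $1+k_*L$ on the unit circle. None is real, since $1+L$ is positive or infinite at $\pm1$. Because $S_1$ is finite, only finitely many gains give a zero on the circle. Thus $E-kbc$ has spectral radius below one for $k$ slightly above $k_*$.

Fix $N\ge2$. Since $S_N$ is finite, there is an open box about $k_*I$ in which every root of $\chi(\cdot,K)$ of modulus one is one of the $z_i^N$. The box contains points where the spectral radius of $W$ is below one, and points where it is above one. It is therefore disconnected by the sets $\{K:\chi(z_i^N,K)=0\}$.

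By Fact 2, for some $\mu=z_i^N$ the real and imaginary parts of $\chi(\mu,\cdot)$ have a common real irreducible factor. Every cyclic shift of this factor also divides $\chi(\mu,\cdot)$. The product of the nonproportional shifts contains every variable, while $\chi$ has degree at most one in each. Hence $\chi(\mu,\cdot)$ is a constant multiple of a real polynomial.

Let

$$Q(z)=\frac{L(z)}{1+L(z)}=\sum_{k\ge1}Q_kz^k,$$

which is analytic on the closed disc. Applying (11) with $E-bc$ in place of $E$ gives

$$\frac{\chi(\mu,I+K)}{\chi(\mu,I)}=\det\big(I+Q(Z_\mu)K\big).$$

The left side has real coefficients. Consequently,

$$\text{for every }N\ge2\text{ there is an }i\text{ such that all principal minors of }Q(Z_{z_i^N})\text{ are real.} \tag{12}$$

*Step 3: a minor that is not real.* With $Q_k=0$ for $k\le0$, the $(n,m)$ entry of $Q(Z_\mu)$ is

$$Q_{n-m}+\mu Q_{n-m+N}+\mu^2Q_{n-m+2N}+\cdots.$$

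First suppose $Q$ is not a polynomial. Let $\gamma=\limsup|Q_\nu|^{1/\nu}\in(0,1)$, and fix $\bar\gamma\in(\gamma,\sqrt\gamma)$. Choose a sequence $\nu\to\infty$ along which $|Q_\nu|^{1/\nu}\to\gamma$ and each $z_i^\nu$ has a limit $\omega_i$.

By Fact 3, there are arbitrarily large $J$ for which every $\omega_iz_i^J$ is close to $z_i$, and so is not real. The indices $k$ with $Q_k\ne0$ have greatest common divisor one, so every large integer is a sum of such indices. Fix such a $J$, and choose

$$0=n_0<n_1<\dots<n_m=J$$

with $Q_{n_1-n_0},\dots,Q_{n_m-n_{m-1}}$ all nonzero.

Set $N=J+\nu$ and $\mu=z_i^N$. The principal submatrix of $Q(Z_\mu)$ on these indices is $X_0+X_1$. Here $X_0$ is strictly lower triangular and independent of $\nu$, and $X_1=O(\bar\gamma^\nu)$.

The only nonzero cofactor of $X_0$ is that of its upper right entry. It is a real number $\Pi\ne0$, equal up to sign to the product of the subdiagonal. The upper right entry of $X_1$ is $\mu Q_\nu+O(\bar\gamma^{2\nu})$. Therefore

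$$\det(X_0+X_1)=\Pi\mu Q_\nu+O(\bar\gamma^{2\nu})=\Pi Q_\nu\big(\omega_iz_i^J+o(1)\big).$$

For large $\nu$, this is not real for any $i$, contrary to (12).

If $Q$ is a polynomial, let $\nu$ be its degree, put $\omega_i=z_i^\nu$, and choose $J$ as before. Only the upper right entry of $X_1$ is now nonzero. The minor equals $\Pi Q_\nu\omega_iz_i^J$ exactly, and (12) is again contradicted. ∎

### B. Bounds on the Loop Gain

Write $\langle f\rangle$ for the mean of $\log|f|$ over the unit circle.

**Theorem 2.** *Under the assumptions of Section II, every immune mode has the following properties.*

*(a) For every complex $\lambda$,*

$$\langle\lambda+1+L\rangle\le\log(1+|\lambda|). \tag{13}$$

*(b) For $\operatorname{Re}s>0$,*

$$|L(e^{-sT})|\le\frac{2}{e^{T\operatorname{Re}s}-1}<\frac{2f_s}{\operatorname{Re}s}. \tag{14}$$

*(c) The function $G$ has at most a simple pole at the origin, and the gain-bandwidth product satisfies*

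$$f_I:=\frac1{2\pi}\lim_{s\to0}sL(e^{-sT})\le\frac{f_s}{\pi}. \tag{15}$$

*(d) If $|1+L(e^{-j2\pi fT})|\ge M$ on a set of frequencies $f\in[0,f_s/2]$ of total length $f_b>0$, then*

$$Mf_b<\frac e2f_s. \tag{16}$$

*Proof.* Assume $L\not\equiv0$, the other case being immediate.

(a) The coefficients of the polynomial $\lambda\mapsto\det(\lambda I+I+L_N)$ are sums of principal minors of $I+L_N$. They are nonnegative by (10). Hence

$$\prod_{\zeta^N=-1}\big|\lambda+1+L(\zeta)\big|\le\prod_{\zeta^N=-1}\big||\lambda|+1+L(\zeta)\big|. \tag{17}$$

Factor the two rational functions and use the identity

$$\prod_{\zeta^N=-1}|\zeta-z_0|=|1+z_0^N|.$$

By Fact 3, one can let $N\to\infty$ so that $z_0^N\to1$ for each zero or pole $z_0$ on the unit circle. For every factor,

$$N^{-1}\log|1+z_0^N|\to\log\max(1,|z_0|)=\langle z-z_0\rangle.$$

Thus (17) gives $\langle\lambda+1+L\rangle\le\langle|\lambda|+1+L\rangle$. By Lemma 1 with $k=1/(1+|\lambda|)$, the last function has no zero in the open disc. It has no pole there either. Jensen's formula evaluates its logarithmic mean as $\log(1+|\lambda|)$.

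(b) Let $0<|z_0|<1$ and $L(z_0)\ne0$. Take $\lambda=-1-L(z_0)$. The function in (13) is then $L-L(z_0)$, which vanishes at $z_0$. Jensen's formula and (13) give

$$\frac{|L(z_0)|}{|z_0|}\le1+|1+L(z_0)|\le2+|L(z_0)|.$$

Hence $|L(z_0)|\le2|z_0|/(1-|z_0|)$, which is (14).

(c) By (2), a pole of $G$ at the origin gives a pole of $L$ of the same order at $z=1$. Let $s\downarrow0$ in (14).

(d) Average (13) over the circle $|\lambda|=r$. The result is

$$\big\langle\max(r,|1+L|)\big\rangle\le\log(1+r).$$

With $\beta=2f_b/f_s$, it follows that

$$\beta\log(M/r)\le\log(1+1/r)<1/r.$$

The choice $r=1/\beta$ gives $M\beta<e$. ∎

For $\lambda=0$, (13) holds with equality and is Bode's integral. The other values of $\lambda$ express the further cost of avoiding period doubling.

At $D=1$ the nominal $y$ is constant, so $\sigma=V_m$ for a straight ramp. In that case $f_I$ is exactly the gain-bandwidth product of the usual averaged loop gain $V_sG/V_m$.

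### C. Sharpness of the Bounds

Suppose that (3) holds and that $\operatorname{Re}(1+L)>0$ on the unit circle, except possibly at $z=1$. Then $I+L_N$ has a positive definite symmetric part. Its principal minors are positive, so the mode is immune by Theorem 1(a).

In this subsection the ramp is $h=v_s\tau+\text{const}$. The reference and ramp offset are chosen to give the stated duty cycle.

**Example 1** Let $G(s)=\kappa/s$ with $0<\kappa<2$. Then

$$L(z)=\frac{\kappa_Dz}{1-z},\qquad \kappa_D=\frac{\kappa}{1+\kappa(1-D)}.$$

Condition (3) holds, and $\operatorname{Re}(1+L)=1-\kappa_D/2>0$ on the circle. The mode is immune at every duty cycle. At $D=1$, letting $\kappa\to2$ approaches equality in (15), and in the first inequality of (14) for every real $s>0$.

**Example 2** At $D=1$, a damped sinusoid $g$ realizes

$$1+L(z)=\frac{1+0.9z}{1+0.9z^2}.$$

Its real part is negative at $z=e^{j2\pi/3}$, so the circle criterion fails. However, with $Z=Z_{-1}$,

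$$(I+KL_N)(I+0.9Z^2)=I+0.9\big(KZ+(I-K)Z^2\big).$$

For $K\in[0,1]^N$, the last bracket has maximum row sum norm at most one. Thus $\Delta_N$ never vanishes on the cube, and the mode is immune.

**Proposition 1.** *Let $\beta=2f_b/f_s\in(0,1)$.*

*(a) For every $M<\cot(\pi\beta/4)$, some stable $G$ has an immune mode at $D=1$ with $|1+L|\ge M$ for $0\le f\le f_b$.*

*(b) For every $M$, however large, some stable $G$ has a locally stable nominal mode at every duty cycle, with $|1+L|\ge M$ for $0\le f\le f_b$.*

*Proof.* (a) Use the ideal cutoff characteristic of Bode (1945),

$$\Phi(z)=\frac{\cot(\pi\beta/4)}{\Omega+\sqrt{1+\Omega^2}},\qquad \Omega=\frac{1-z}{1+z}\cot\frac{\pi\beta}{2}.$$

It is continuous on the closed disc and has positive real part inside. Also $\Phi(0)=1$, and $|\Phi|=\cot(\pi\beta/4)$ on the band. For $r<1$ near one, $\Phi(rz)$ has positive real part on the closed disc and modulus above $M$ on the band.

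The closed real span of the functions $z/(1-\gamma z)$, $0<\gamma<1$, contains every $z^k$ with $k\ge1$. This follows by taking divided differences as $\gamma\to0$. So $\Phi(rz)-1$ is a uniform limit of loop gains with $g(t)=\sum_ic_i\gamma_i^t$. A close enough approximation has the required properties.

(b) Choose a cosine polynomial with zero mean that exceeds $\log M$ on the band. It is the real part on the circle of a real polynomial $\Theta$ with $\Theta(0)=0$. A long Taylor section $1+\sum_{k\ge1}\ell_kz^k$ of $e^\Theta$ has no zero in the closed disc, and its modulus exceeds $M$ on the band. Put

$$\hat g(t)=\sum_k\ell_k\cos^2\frac{\pi(t-k)}2\;1_{|t-k|\le1}.$$

Then $\hat g(k)=\ell_k$, and $\sum_{k\in\mathbb Z}\hat g(t+k)$ is constant. With this impulse response, every period-one switching signal gives a constant $y$. Hence $\sigma=V_s$ at every duty cycle.

The function $e^t\hat g(t)$ is a $C^1$ function of $e^{-t}\in[0,1]$. Polynomial approximation gives a stable rational $G$ with

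$$|g-\hat g|+|g'-\hat g'|\le\varepsilon e^{-t}.$$

The changes in $\dot y$ and $L$ are $O(\varepsilon)$, uniformly in $D$. A small $\varepsilon$ completes the proof. ∎

Since $\beta\cot(\pi\beta/4)\ge1$, part (a) shows that (16) is sharp within a factor $e$. For narrow bands the factor tends to $e\pi/4$, or 6.6 dB. Part (b) shows that period-one stability tests alone cannot give such a limit.

### D. Other Converters

Consider any converter with one latched modulator, of either edge, and an unsaturated period-one mode that crosses the ramp transversally. Its sampled-data linearization has the form

$$\hat x_{n+1}=E\hat x_n+b\hat d_n,\qquad \hat d_n=-c\hat x_n,$$

where $c$ is inversely proportional to the crossing slope $\sigma$.

**Corollary 1.** *Let the eigenvalues of $E$ lie in the open unit disc or at $1$, and those of $E-bc$ in the open disc. Suppose $L(z)=zc(I-zE)^{-1}b$ violates one of (13)–(16). Then, for some $N$, an $N$-periodic added ramp of arbitrarily small amplitude preserves the mode and gives it a real multiplier below $-1$ over $N$ cycles.*

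*Proof.* By the proof of Theorem 2, (10) fails. So $\Delta_N(K)<0$ for some $K\in(0,1)^N$. The ramp (9), with $\vartheta=1$ and centered at the crossing, preserves the mode and replaces $c$ by $k_nc$ in cycle $n$. By (11), $\det(I+W(K))<0$, so $W(K)$ has a real eigenvalue below $-1$. ∎

## V. ILLUSTRATIVE EXAMPLE

The example of Fang and Abed (2012) has $T=400\ \mu$s, a 20 mH inductor, a 47 $\mu$F capacitor, a 22 $\Omega$ load and amplifier gain 8.4. They report $H_{\max}=0.358$ and $H_{\min}=0.1792$, and choose a feedforward ramp of amplitude $1.092V_s$. The same design is considered here with trailing-edge modulation.

In units of $T$,

$$g(t)=g_0e^{-\alpha t}\sin\omega t,\qquad g_0\approx3.9235,\quad\alpha\approx0.1934,\quad\omega\approx0.3644.$$

If $K$ has a single entry equal to one and the rest zero, then $\Delta_N(K)=1-V_sH_N/\sigma$, where

$$H_N=\sum_{i\ge1}(-1)^{i-1}g(iN)=\frac{g_0\sin N\omega}{2(\cosh N\alpha+\cos N\omega)}.$$

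Table 1: Lower bounds on $\sigma/V_s$ required for immunity

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $H_N$ | 0.358 | 0.717 | 1.067 | 1.366 | 1.512 | 1.363 |

The first entry is $H_{\max}$. In a period-one mode, $|\dot y|\le(H_{\max}-H_{\min})V_s$. Hence $0.91<\sigma/V_s<1.28$ at every duty cycle.

Each nominal mode is locally stable, because $1+L(\pm1)>0$ and the product of its two multipliers is $e^{-2\alpha}<1$. Each is nevertheless vulnerable, because $\sigma/V_s<H_5$.

At $V_s=10$ V, where $D=1$, line ripple of period $5T$ and arbitrarily small amplitude produces a solution of period $10T$. Over the design range of 16 V to 35 V, the same conclusion holds when an added ramp is allowed.

## VI. CONCLUSIONS

The harmonic balance condition for period doubling is the first of a family of determinant conditions. Apart from cases of equality, this family decides whether small periodic disturbances cause period doubling near a stable mode of a latched buck converter. For linear loops of any order that are stable apart from integrators, immunity bounds the gain-bandwidth product by $f_s/\pi$. A single integrator approaches the bound. The feedback available over a band is at most inversely proportional to its width.

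The results are local. The period-doubled solutions obtained here shrink with the disturbance, and their stability is not determined. Line ripple alone is shown to suffice only at the maximum duty cycle. The best constant in (16) for narrow bands lies between $2/\pi$ and $e/2$ and remains open.
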